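# A short proof of a lower bound on information divergence from Gamma distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harremoës and Vignat proved that the information divergence from a Gamma distribution is at least half the square of the normalized Laguerre moment of order 2, provided this moment is non-positive and the shape parameter is a multiple of 1/2 or at least 15/2. Their proof uses numerical integration. We give a short proof, with no cases and no numerical work, for every shape parameter at least 1/2. It rests on integration by parts and one application of the Cauchy–Schwarz inequality. A small refinement reaches shape parameter 1/4. For shape parameters at most 1/20 the inequality fails.

## I. Introduction and notations

In 2011, P. Harremoës and C. Vignat [1] studied the inequality

$$
D\left(X\Vert\Gamma_{\alpha+1,1}\right)\ \ge\ \frac12\left(\mathrm E\left[\tilde L_2^{\alpha}(X)\right]\right)^2
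\quad\text{when}\quad \mathrm E\left[\tilde L_2^{\alpha}(X)\right]\le 0. \tag{1}
$$

Here $\Gamma_{\alpha+1,1}$ is the Gamma distribution with shape parameter $\alpha+1>0$ and scale parameter 1, and $\tilde L_2^\alpha$ is its normalized Laguerre polynomial of degree 2. Their main result [1, Theorems 15 and 16] is that (1) holds if $\alpha\ge 13/2$ or if $2\alpha$ is an integer, and they conjectured it for all $\alpha>-1$. They reduce (1) to a bound on an integral. For large $\alpha$ they estimate the integrand pointwise, and for the fourteen remaining values they evaluate the integral numerically. The case $\alpha=-1/2$ contains an earlier bound of Harremoës [2] on divergence from the Gaussian in terms of kurtosis. A Poisson analogue is proved in [3].

In this paper we prove (1) for all $\alpha\ge-1/2$ by a single argument. This range includes every value covered in [1]. The proof consists of Lemmas 1 and 2 and Theorem 3, and it uses no outside result about divergence except non-negativity. The last section extends the range to $\alpha\ge-3/4$ and disproves the conjecture for $-1<\alpha\le-19/20$. The local results of [1] for polynomials of other degrees are not treated here.

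Several ingredients are borrowed. The exponential family generated by the polynomial is the one used in [1], and the passage from a partition function to divergence is the usual Gibbs variational argument. Bounding the derivative of a moment generating function through a Stein identity is a method developed by Chatterjee [4]. Combining integration by parts with positivity of moments is known in physics as the bootstrap; see for instance [5]. Brazitikos, Rapaport and Tkocz [6] also use integration by parts and the Cauchy–Schwarz inequality, and obtain entropy bounds in terms of kurtosis that involve the sixth cumulant as well. What we add is the observation that three moment identities in the exponential family are enough for (1).

We write $D(X\Vert Q)$ for the divergence from the distribution of $X$ to $Q$, with natural logarithms. Throughout,

$$
a=\alpha+1,\qquad c=a+1,\qquad y=x-c .
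$$

Then $\Gamma_{a,1}$ has density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$, and

$$
\tilde L_2^{\alpha}(x)=\frac{x^2-2cx+ac}{\sqrt{2ac}}=\frac{y^2-c}{\sqrt{2ac}} .
$$

## II. Moment calculations

For $\lambda\ge0$ define the distribution $Q_\lambda$ by

$$
\frac{\mathrm dQ_\lambda}{\mathrm d\Gamma_{a,1}}=\frac{e^{-\lambda(y^2-c)/2}}{Z(\lambda)},
\qquad
Z(\lambda)=\int e^{-\lambda(y^2-c)/2}\,\mathrm d\Gamma_{a,1}(x).
$$

Let $\mathrm E_\lambda$ denote the mean with respect to $Q_\lambda$, and put

$$
M=\mathrm E_\lambda[y^2],\qquad A=\mathrm E_\lambda[xy^2],\qquad B=\mathrm E_\lambda[xy],\qquad C=\mathrm E_\lambda[x^2y^2].
$$

These moments are finite, and $M$, $A$ and $C$ are positive.

**Lemma 1.** *For all $a>0$ and $\lambda>0$ we have*

$$
c-M=\lambda A \tag{2}
$$

*and*

$$
\frac{ac-A}{\lambda A}=\frac CA+\frac{2}{1+c\lambda}-1. \tag{3}
$$

*Proof.* The density $q$ of $Q_\lambda$ is proportional to $x^{a-1}e^{-x-\lambda y^2/2}$, so $(xq)'=-(1+y+\lambda xy)\,q$. For a polynomial $f$, the product $xqf$ vanishes at $0$ and at $\infty$. Integration by parts therefore gives

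$$
\mathrm E_\lambda\left[xf'-(1+y)f\right]=\lambda\,\mathrm E_\lambda[xyf].
$$

We take $f=y$, $f=x$ and $f=xy$ in turn, and use $x=y+c$:

$$
c-M=\lambda A,\qquad -B=\lambda(A+cB),\qquad \mathrm E_\lambda[x^2]-A=\lambda C .
$$

The first equation is (2), and the second says $B=-\lambda A/(1+c\lambda)$. Since $x^2=c^2-y^2+2xy$ and $c^2-c=ac$,

$$
\mathrm E_\lambda[x^2]=c^2-M+2B=ac+\lambda A-\frac{2\lambda A}{1+c\lambda}.
$$

Substituting this into the third equation gives (3). ∎

**Lemma 2.** *If $a\ge1/2$, then $\ln Z(\lambda)\le ac\lambda^2/4$ for all $\lambda\ge0$.*

*Proof.* The function $Z$ is continuous on $[0,\infty)$ with $Z(0)=1$. For $\lambda>0$, equation (2) gives

$$
(\ln Z)'(\lambda)=\frac{c-M}{2}=\frac{\lambda A}{2}.
$$

It is therefore enough to show that $A\le ac$.

Suppose that $A>ac$. By (2) we have $M<c$ and $\lambda A<c$, so that $c\lambda<c/a\le3$. The Cauchy–Schwarz inequality for $y$ and $xy$ gives $A^2\le MC$. Hence

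$$
\frac CA\ge\frac AM>a\ge\frac12
\qquad\text{and}\qquad
\frac{2}{1+c\lambda}>\frac12 .
$$

The right side of (3) is then positive while the left side is negative, a contradiction. ∎

## III. Laguerre polynomials of degree 2

### A. The lower bound

**Theorem 3.** *Let $\alpha\ge-1/2$. Every random variable $X$ with $\mathrm E[\tilde L_2^\alpha(X)]\le0$ satisfies*

$$
D\left(X\Vert\Gamma_{\alpha+1,1}\right)\ge\frac12\left(\mathrm E\left[\tilde L_2^{\alpha}(X)\right]\right)^2 .
$$

*Proof.* Put $\mu=\mathrm E[\tilde L_2^\alpha(X)]$. As $\tilde L_2^\alpha$ is bounded below and $\mu\le0$, the variable $\tilde L_2^\alpha(X)$ is integrable. We may assume that the divergence is finite. Choose $\lambda=-2\mu/\sqrt{2ac}\ge0$. Then

$$
\ln\frac{\mathrm dQ_\lambda}{\mathrm d\Gamma_{a,1}}=\mu\tilde L_2^\alpha-\ln Z(\lambda),
$$

and Lemma 2 gives $\ln Z(\lambda)\le\mu^2/2$. Consequently

$$
D\left(X\Vert\Gamma_{a,1}\right)=D\left(X\Vert Q_\lambda\right)+\mu^2-\ln Z(\lambda)\ge\frac{\mu^2}{2}. \qquad ∎
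$$

This completes the proof of the main result of [1].

For $\alpha\ge0$ one has $\tilde L_2^\alpha\ge-1$, and Lemma 2 could also be deduced from the classical Bennett–Hoeffding bound for variables bounded on one side [7, Lemma 2]. That route does not reach $\alpha=-1/2$, which is the case needed for the Gaussian distribution.

### B. Chi square and Gaussian distributions

The applications in [1] now follow without numerical input.

**Example 4.** Let $a\ge1/2$, $\mathrm E[X]=a$ and $\mathrm{Var}(X)\le a$. Then $\mathrm E[(X-c)^2-c]=\mathrm{Var}(X)-a$, so

$$
D\left(X\Vert\Gamma_{a,1}\right)\ge\frac{\left(\mathrm{Var}(X)-a\right)^2}{4a(a+1)} .
$$

The choice $a=1$ is the exponential distribution. Taking $a=k/2$ and scaling by 2, we find that if $\mathrm E[X]=k$ and $\mathrm{Var}(X)\le2k$, then

$$
D\left(X\Vert\chi^2_k\right)\ge\frac{\left(\mathrm{Var}(X)-2k\right)^2}{16k(k+2)} .
$$

Let $\Phi$ be the standard Gaussian distribution and let $H_4(x)=(x^4-6x^2+3)/\sqrt{24}$ be the normalized Hermite polynomial of degree 4.

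**Corollary 5** ([1], [2])**.** *If $\mathrm E[H_4(X)]\le0$, then*

$$
D(X\Vert\Phi)\ge\frac12\left(\mathrm E[H_4(X)]\right)^2 .
$$

*In particular, if $X$ has mean 0, variance 1 and excess kurtosis $\kappa\le0$, then $D(X\Vert\Phi)\ge\kappa^2/48$.*

*Proof.* The map $x\mapsto x^2/2$ sends $\Phi$ to $\Gamma_{1/2,1}$, so the data processing inequality gives $D(X\Vert\Phi)\ge D(X^2/2\,\Vert\,\Gamma_{1/2,1})$. Since $\tilde L_2^{-1/2}(x^2/2)=H_4(x)$, Theorem 3 applies. For a standardized variable, $\mathrm E[H_4(X)]=\kappa/\sqrt{24}$. ∎

## IV. Small shape parameters and a counterexample

Nothing in this section is needed for Theorem 3. We first show that the same argument goes further if (2) is used with more care.

**Proposition 6.** *Inequality (1) holds for all $\alpha\ge-3/4$.*

*Proof.* The restriction on $a$ was used only to exclude $A>ac$ in the proof of Lemma 2. Let $a\ge1/4$ and $\lambda>0$, suppose that $A>ac$, and put $u=a\lambda$. By (2) we have $0<M<c(1-u)$, so $0<u<1$. Moreover

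$$
\frac CA\ge\frac AM>\frac{a}{1-u}\ge\frac1{4(1-u)}
\qquad\text{and}\qquad
c\lambda=\frac ca\,u\le5u .
$$

The right side of (3) therefore exceeds

$$
\frac1{4(1-u)}+\frac2{1+5u}-1=\frac{5(2u-1)^2+u}{4(1-u)(1+5u)}>0,
$$

which gives the same contradiction as before. ∎

Some restriction on $\alpha$ is necessary, so Conjecture 9 of [1] does not hold on the whole range $\alpha>-1$.

**Proposition 7.** *If $-1<\alpha\le-19/20$, then (1) fails for $X$ uniformly distributed on $[c-\frac12,\,c+\frac12]$.*

*Proof.* Here $0<a\le1/20$. The Laguerre moment is $\mu=(\frac1{12}-c)/\sqrt{2ac}<0$, and

$$
\frac{\mu^2}{2}=\frac{(c-\frac1{12})^2}{4ac}\ge\frac{c-\frac16}{4a}>\frac{5}{24a}.
$$

Convexity of the Gamma function gives $\Gamma(a)=\Gamma(a+1)/a\le1/a$. Also $\mathrm E[\ln X]\le\mathrm E[X]-1=a$. Since $X$ has density 1 on its support,

$$
D\left(X\Vert\Gamma_{a,1}\right)=\ln\Gamma(a)+(1-a)\,\mathrm E[\ln X]+c\le\ln\frac1a+1+2a\le\ln\frac1a+\frac{11}{10}.
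$$

The function $t\mapsto 5t/24-\ln t$ is increasing for $t\ge20$. At $t=20$ it exceeds $25/6-3>11/10$, because $e^3>20$. Taking $t=1/a$ shows that $D(X\Vert\Gamma_{a,1})<\mu^2/2$. ∎

We do not determine for which $\alpha$ between $-19/20$ and $-3/4$ inequality (1) holds.
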